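\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\def\col{{:}}
\def\X{\boldsymbol{X}}
\def\V{\boldsymbol{V}}
\def\x{\boldsymbol{x}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\OO{\mathcal{O}}
\def\anc{\mathrm{anc}}

\begin{document}
\title{\bf Exact Viterbi Decoding From Cumulative Sums: Optimal Complexity For Hidden Markov Models With Rare Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given cumulative sums of log-densities, the QATS procedure of M\"osching, Li and Munk segments a hidden Markov model with $m$ states and $n$ observations into $s$ pieces in time $\OO(sm^3\log n)$. Its output is approximate and has no accuracy guarantee for noisy data.

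We give a decoder that uses the same sums. For a homogeneous chain with exit probabilities at most $s/n$, it takes expected time $\OO(s(m+\log\log(n/s)))$, and it returns the exact Viterbi path with probability $1-\OO(\sqrt{s^3\log(m)/n})$. We also determine the complexity of exact decoding. For fixed emission laws, transition probabilities of order $s/n$ between distinct states, and $s=n^\alpha$, it is $\Theta(s\log\log n)$ if $\alpha\le1/3$, $\Theta(s^4/n)$ if $1/3<\alpha<1/2$, and $\Theta(n/\log n)$ if $1/2<\alpha<1$. The lower bounds apply to all adaptive procedures, whichever cumulative sums are stored.
\end{abstract}

\section{Introduction}

In a hidden Markov model (HMM), a Markov chain $\X=(X_t)_{t=1}^n$ on $\{1,\ldots,m\}$, $m\ge2$, is seen only through observations $Y_1,\ldots,Y_n$. Given $\X$, these are independent and $Y_t$ has density $f_{X_t}$ with respect to a measure $\mu$. We treat the densities, the initial law $(\pi_i)$ and the transition matrix $(p_{ij})$ as known. A \emph{Viterbi path} is a maximizer of
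\[
\Lambda(\x):=\pi_{x_1}f_{x_1}(Y_1)\prod_{t=2}^n p_{x_{t-1}x_t}f_{x_t}(Y_t).
\]
When the chain changes state rarely, such a path has a description much shorter than $n$. We ask how quickly it can be found if the data are stored as the sums
\[
G_i(t):=\sum_{k=1}^t\log f_i(Y_k),\qquad 1\le i\le m,\quad 0\le t\le n.
\]

All intervals consist of integers: $a\col b:=\{a,\ldots,b\}$ and $(a,b]:=(a+1)\col b$. An index $t$ is a \emph{jump} of $\x$ if $x_t\ne x_{t+1}$. We denote by $\V$ the Viterbi path whose jumps have the smallest sum, with remaining ties resolved by a fixed rule. Paths are returned as lists of segments. Table look-ups and elementary operations on real numbers have unit cost. As in \citet{MLM}, the $\OO(mn)$ cost of storing the sums is counted separately from decoding.

\subsection{Exact decoding}

Dynamic programming finds a Viterbi path in time $\OO(m^2n)$ \citep{Vit,For}. \citet{CFR} save a logarithmic factor in $m$, and \citet{LMWZ} save a logarithmic factor in $n$ for finite alphabets. Closer to our setting, \citet{CR} exploit slow dynamics by refining time intervals only where upper bounds on the likelihood require it. Their algorithm is exact, and its speed is assessed by experiments.

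\subsection{Segmentation from cumulative sums}

Quick Adaptive Ternary Segmentation (QATS) was introduced by \citet{MLM}. Their main theorem bounds its running time by $\OO(sm^3\log n)$, where $s$ is the number of segments returned, and they suggest that $m^3$ parallel threads could reduce this to $\OO(s\max\{\log n,m^3\})$. Their analysis of the output concerns two states and noiseless data. Statistical guarantees are left open.

QATS builds on the optimistic search of \citet{KLHMB}, which locates Gaussian mean changes with $\OO((n/\Delta)\log n)$ evaluations when all segments have length at least $\Delta$. The shortest of $s$ segments of a Markov chain typically has length of order $n/s^2$, so this bound is about $s^2\log n$ here. \citet{LBM} obtain sublinear procedures by subsampling. These methods estimate change points and do not compute a Viterbi path. On the statistical side, \citet{KN} determine the order of the Bayes risk for slowly mixing two-state Gaussian HMMs, using local fits with at most one change. They do not restrict access to the data.

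\subsection{Our contribution}

Let $p$ bound the probability of leaving a state, and from now on put $s:=np$. In the simulation model of \citet{MLM}, $s$ is within one of the expected number of segments.

We first replace the complexity $\OO(sm^3\log n)$ by the expected complexity
\[
\OO\bigl(s\,(m+\log\log(n/s))\bigr)
\]
on a single thread, and we prove that the output is accurate. It differs from $\V$ on an expected fraction $\OO(\sqrt{p\log m})$ of the sequence. If $s^3\log m=o(n)$, it equals $\V$ with probability tending to one. No minimal segment length is assumed. Unlike the time bound for QATS, these statements concern data generated by a homogeneous model.

We then determine the cost of exactness. For fixed emission laws, transitions of order $p$, $s=n^\alpha$ and a small fixed error probability, the optimal expected time has the following order:
\begin{equation}\label{Eq:Table}
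\begin{array}{c|c|c}
0\le\alpha\le1/3&1/3<\alpha<1/2&1/2<\alpha<1\\\hline
s\log\log n&s^4/n&n/\log n
\end{array}
\end{equation}
Thus polylogarithmic time per segment is compatible with exact decoding if, and only if, $\alpha\le1/3$. Three observations explain these results.

\noindent 1) \emph{One sum can rule out hidden segments.} If both ends of an interval are in state $i$, we compare its log-likelihood ratios with their expectations under $i$. This costs $\OO(m)$ operations. Several hidden segments might cancel in the sum, but the randomness of the jump times makes this unlikely.

\noindent 2) \emph{Cumulative log-densities bound local fluctuations.} For bounded densities they are monotone after normalization. A likelihood can therefore be maximized exactly without reading every position near the maximum.

\noindent 3) \emph{Short segments determine the cost.} A sum over $B$ observations reveals only segments longer than about $\sqrt B$. The chain has about $np^2\sqrt B$ shorter ones. Requiring this number to be at most $\delta$ leads to $n/B\asymp s^4/(\delta^2n)$ sums.

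Several tools are classical. Our localization step is a noisy form of interpolation search, whose $\log\log$ behavior is due to \citet{YY} and \citet{PIA}. It is followed by branch and bound in the manner of \citet{Shu}. The comparison of $\V$ with $\X$ uses the error-event method of coding theory \citep[see][]{For}. Theorem~\ref{Thm:Dense} uses a version of the barriers of \citet{LK}, and Lemma~\ref{Lem:Shuffle} is a standard second moment calculation \citep[cf.][]{IS}.

Section~\ref{Sec:Proc} presents the decoder and its complexity. Section~\ref{Sec:Theory} studies Viterbi paths and optimality, and Section~\ref{Sec:Disc} discusses what remains open. The longer proofs are in the appendix.

\section{Description of the procedure}\label{Sec:Proc}

\begin{Assumption}\label{A1}
We have $1-p_{ii}\le p$ for all $i$, and $s=np\ge1$. The densities satisfy $0<f_i\le1$. With $g_j:=-\log f_j$, there are $K\ge1$ and $\kappa\in(0,1]$ such that
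\[
\int e^{g_j/K}f_i\,d\mu\le2\quad\text{for all }i,j,\qquad
\int\sqrt{f_if_j}\,d\mu\le e^{-\kappa}\quad\text{for }i\ne j.
\]
Finally, $mp$ is at most a sufficiently small constant depending on $K$ and $\kappa$.
\end{Assumption}

\begin{Example}
Bounded densities can be brought below $1$ by rescaling $\mu$, which changes $G_i(t)$ by a known multiple of $t$. The conditions on the densities then hold for any finite family of distinct normal, Poisson or Student laws, and for distinct positive laws on a finite alphabet. Transition probabilities may vanish.
\end{Example}

Under Assumption~\ref{A1}, the positive constants $c,C$ and those hidden in $\OO$ depend only on $K$ and $\kappa$, and may change between occurrences. Put
\[
\lambda:=\log(1/p),\qquad \ell_{ij}(J):=\sum_{t\in J}\log\frac{f_i(Y_t)}{f_j(Y_t)},\qquad D_{ij}:=\int f_i\log\frac{f_i}{f_j}\,d\mu .
\]
For an interval $J$, computing $\ell_{ij}(J)$ takes four look-ups. The numbers $D_{ij}$ are stored with the model. Jensen's inequality gives $D_{ij}\ge2\kappa$ for $i\ne j$.

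The procedure has an integer parameter $B$ with $\lambda^4\le B\le1/p$. It uses a window length and a tolerance,
\[
w:=\lceil C_1\lambda\rceil,\qquad h:=C_2\sqrt{B\log m},
\]
where $C_1,C_2$ are large constants. We may assume $100w\le B$ and $w\le\lambda^2\le h$.

\subsection{Anchors}

Let the \emph{label} $z(t)$ be a state maximizing $G_i(t+w)-G_i(t)$. A label may be wrong near a jump, so we cut the sequence only at \emph{anchors}
\[
\anc(t):=\begin{cases}t&\text{if }z(t-w)=z(t),\\ t+2w&\text{otherwise.}\end{cases}
\]
Labels and anchors cost $\OO(m)$ operations. An interval $(u,v]$ between two anchors is called a \emph{cell}. It is \emph{short} if $v-u\le8w$.

\subsection{Localization}

Consider a cell $(u,v]$ with labels $i=z(u)\ne j=z(v)$.

\paragraph{Interpolation.} Start from $u'\col v'=u\col v$. While $v'-u'>w$, compute
\begin{equation}\label{Eq:Interp}
\hat\tau:=u'+\frac{\ell_{ij}((u',v'])+D_{ji}(v'-u')}{D_{ij}+D_{ji}},
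\end{equation}
and replace $u'\col v'$ by the set of its points within distance $\sqrt{w(v'-u')}/4$ of $\hat\tau$. If that set is empty, leave the loop instead. Return $u'$. Each step takes $y=(v'-u')/w$ to at most $\sqrt y/2$. For a cell of length $\OO(1/p)$, the cost is therefore $\OO(\log\lambda)$.

\paragraph{Refinement.} Define
\[
W(t):=G_i(t)-G_j(t)+t\log(p_{ii}/p_{jj}),\qquad \Gamma(t):=t-G_i(t)-G_j(t).
\]
Then $\Gamma$ is increasing, and $|W(t)-W(t')|\le|\Gamma(t)-\Gamma(t')|$. Start with a list containing the interval $(u-w)\col(v+w)$. In each round, evaluate $W$ at the endpoints of all listed intervals, and let $W^*$ be the largest value seen so far. Delete every interval $x\col y$ with
\[
y-x\le1\qquad\text{or}\qquad W(x)+\Gamma(y)-\Gamma(x)<W^*.
\]
Split each remaining interval into two halves that share the rounded midpoint. When the list is empty, every maximizer of $W$ on the initial interval has been evaluated. Return the leftmost one.

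\subsection{Complete algorithm}

Partition $1\col n$ into $\lfloor n/B\rfloor$ \emph{blocks} with lengths in $[B,2B)$. Each block $I=(a,b]$ is decoded separately, starting from the \emph{root cell}
\[
\bigl(\anc(\max\{a-3w,w\}),\ \anc(\min\{b+w,n-w\})\bigr].
\]
A cell $(u,v]$ with labels $i=z(u)$ and $j=z(v)$ is processed as follows.
\begin{enumerate}
\item[(1)] If $i=j$, discard the cell provided that it is short or that
\[
\max_{k\ne i}\bigl|\ell_{ik}((u,v])-D_{ik}(v-u)\bigr|\le h.
\]
\item[(2)] If $i\ne j$ and the cell is short, report a jump to $j$ at the point returned by refinement.
\item[(3)] In all other cases, split the cell. Take $\lfloor(u+v)/2\rfloor$ as a candidate. If $i\ne j$, run interpolation and add the candidates $u'-w$ and $u'+2w$. For every candidate $t$ with $u<t<v$, cut at $\anc(t)$ if $\anc(t)<v$. Process the resulting cells recursively from left to right.
\end{enumerate}
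A split produces at most four cells, each at most $3/4$ as long as its parent.

The output $\hat\x_I$ is the restriction to $I$ of the path that starts in the left label of the root cell and makes the reported jumps. To control the cost on atypical data, put
\[
M:=m+Bp\log\lambda,\qquad \eta_I:=Bp^2h+pw\,1_{[I\text{ is the first or last block}]}.
\]
We abandon the block and output the constant state $1$ if the work exceeds $M/\eta_I$, if an index outside $0\col n$ is requested, or if the reported jumps are not increasing.

\subsection{Computational complexity}

The analysis reduces to one statement about a single block, proved in Appendix~\ref{App:Block}.

\begin{Lemma}\label{Lem:Block}
Let Assumption~\ref{A1} hold. For every block $I$ there is an event $E$ with $\Pr(E^c)\le C\eta_I$ on which the procedure, run without the limit on its work, returns $\V_I$. The cost $T$ of that run satisfies $\Ex(T1_E)\le CM$.
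\end{Lemma}

\begin{Theorem}\label{Thm:Main}
Under Assumption~\ref{A1}, the procedure has expected running time
\[
\OO\bigl(mn/B+s\log\log(n/s)\bigr).
\]
The expected number of blocks on which $\hat\x$ differs from $\V$, and hence $\Pr(\hat\x\ne\V)$, is $\OO(sp\sqrt{B\log m})$.
\end{Theorem}

\begin{proof}
With the limit in place, a block costs at most $CM+\Pr(E^c)M/\eta_I=\OO(M)$ in expectation. By Markov's inequality, it is decoded incorrectly with probability at most $\Pr(E^c)+\Ex(T1_E)\eta_I/M=\OO(\eta_I)$. Sum over the blocks and use $\sum_I\eta_I\le sph+2pw\le3sph$.
\end{proof}

The choices $B=\lfloor1/p\rfloor$ and $B=\lfloor\min\{1/p,\ c\delta^2n^2/(s^4\log m)\}\rfloor$ give the following.

\begin{Corollary}\label{Cor:Upper}
Let Assumption~\ref{A1} hold.

(i) In expected time $\OO(s(m+\log\log(n/s)))$, one obtains a path that differs from $\V$ on an expected fraction $\OO(\sqrt{p\log m})$ of the indices, and equals $\V$ with probability $1-\OO(\sqrt{s^3\log(m)/n})$.

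(ii) If $\delta\in(0,1)$ and $s^2\lambda^2\sqrt{\log m}\le c\delta n$, one obtains $\V$ with probability at least $1-\delta$ in expected time
\[
\OO\Bigl(s\bigl(m+\log\log(n/s)\bigr)+\frac{s^4\,m\log m}{\delta^2n}\Bigr).
\]
\end{Corollary}

\section{Theoretical analysis}\label{Sec:Theory}

\subsection{Properties of Viterbi paths}

An \emph{error run} of a Viterbi path is a maximal interval on which that path differs from $\X$ at every index. Without further qualification, the term refers to an error run of any Viterbi path. The next estimate enters both the upper and the lower bounds.

\begin{Lemma}\label{Lem:Runs}
Under Assumption~\ref{A1}, a given interval $(u,v]$ is an error run with probability at most $Cme^{-\kappa(v-u)/2}$. If $0<u<v<n$, the bound holds with an additional factor $p$. Consequently, error runs cover at most $Cms$ indices in expectation.
\end{Lemma}

\subsection{More frequent changes}

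To discuss optimality, we fix the emission laws and require transitions to have order $p$.

\begin{Assumption}\label{A2}
Assumption~\ref{A1} holds, with $m$ and $f_1,\ldots,f_m$ fixed and $\chi:=\int f_2^2/f_1\,d\mu-1<\infty$. For a fixed $\gamma>0$, we have $p_{ij}\ge\gamma p$ for all $i\ne j$, and $\Pr(X_t=1)\ge\gamma$ for all $t$.
\end{Assumption}

Under this assumption, constants may also depend on $m$, the densities and $\gamma$, and $p$ is sufficiently small in terms of these. The Gaussian simulation model of \citet{MLM} is an example, with $\gamma=1/m$. Beyond the range of Corollary~\ref{Cor:Upper}(ii), a logarithmic saving is still available.

\begin{Theorem}\label{Thm:Dense}
Under Assumption~\ref{A2}, there is a decoder based on the sums $G_i$ that always returns a Viterbi path and has expected running time $\OO(n/\log(n/s))$.
\end{Theorem}

\subsection{Lower bounds}

We now give the decoder more information. A \emph{probe} at $t$ reveals the multiset $\{Y_1,\ldots,Y_t\}$, and thus $\sum_{k\le t}\varphi(Y_k)$ for every function $\varphi$. A decoder may be randomized, choose its probes adaptively and compute without restriction. It \emph{succeeds} if it returns any Viterbi path.

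\begin{Theorem}\label{Thm:Lower}
Under Assumption~\ref{A2}, there is a constant $\delta_0>0$ with the following property. If a decoder succeeds with probability at least $1-\delta$, where $0<\delta\le\delta_0$, its expected number $Q$ of probes satisfies:

(i) $Q\ge cs\log\lambda$;

(ii) $Q\ge c\min\{s^4/(\delta^2n),\ n/\lambda^2\}$;

(iii) $Q\ge c_\varepsilon n/\lambda$, if $np^{2+\varepsilon}\ge1$ for some $\varepsilon\in(0,1]$ and $p$ is small enough in terms of $\varepsilon$.
\end{Theorem}

One probe answers any table look-up. Combining Corollary~\ref{Cor:Upper}(ii) with Theorems~\ref{Thm:Dense} and~\ref{Thm:Lower} therefore yields matching bounds.

\begin{Corollary}
Let Assumption~\ref{A2} hold and $0<\delta\le\delta_0$. If $s^2\lambda^2\le c\delta n$, the optimal expected time and the optimal expected number of probes for success probability $1-\delta$ are both
\[
\Theta\Bigl(s\log\log(n/s)+\frac{s^4}{\delta^2n}\Bigr).
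\]
For fixed $\delta$ and $s=n^\alpha$ with $\alpha\in[0,1)\setminus\{1/2\}$, both have the order given in~\eqref{Eq:Table} as $n\to\infty$.
\end{Corollary}

\section{Discussion}\label{Sec:Disc}

The storage format proposed for QATS supports exact decoding at optimal cost, and storing further cumulative sums cannot improve the orders in~\eqref{Eq:Table}. A logarithmic gap remains at $\alpha=1/2$, where our bounds are $\Omega(n/\log^2n)$ and $\OO(n/\log n)$. The dependence on $m$ in Theorem~\ref{Thm:Main} is stated for given $K$ and $\kappa$, which may themselves vary with $m$ in a particular family of models. We have not optimized constants or run simulations. Since step~(1) uses the means $D_{ik}$, an extension to estimated or time-varying parameters needs further analysis.

\appendix

\section{Proof of Lemma~\ref{Lem:Runs}}

Let $J=(u,v]$, $d=v-u$ and $\bar J=(u\col(v+1))\cap(1\col n)$. For a path $\x$ on $\bar J$, write $P(\x):=\Pr(\X_{\bar J}=\x)$ and $q_{\x}(y):=P(\x)\prod_{t\in J}f_{x_t}(y_t)$.

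Suppose that $\x$ and $\x'$ differ exactly on $J$, that $\X_{\bar J}=\x$, and that some Viterbi path equals $\x'$ on $\bar J$. Then $q_{\x'}\ge q_{\x}$ at the observed data, since otherwise substituting $\x$ would improve that path. This event has probability at most
\begin{equation}\label{Eq:Pair}
\int\min(q_{\x},q_{\x'})\,d\mu^{\otimes d}\le\min\Bigl\{P(\x'),\ \sqrt{P(\x)P(\x')}\,e^{-\kappa d}\Bigr\}.
\end{equation}
We sum $\sqrt{P(\x)P(\x')}$ over such pairs, one coordinate at a time. The first coordinate contributes $1$ if $u>0$, and at most $m$ if $u=0$. Since $\sum_j\sqrt{p_{ij}}\le1+\sqrt{mp}\le e^{\kappa/4}$, each of the at most $d+1$ transitions contributes at most $e^{\kappa/2}$. This proves the first bound.

If $0<u<v<n$, the transition at which the paths separate contributes at most $C\sqrt{mp}$. The transition at which they merge contributes at most $\max_{i\ne i'}\sum_j\sqrt{p_{ij}p_{i'j}}\le3\sqrt p$. This gives the factor $p$. Finally, $\sum_d d\,(np+2)\,Cme^{-\kappa d/2}=\OO(ms)$. \qed

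\section{Proof of Lemma~\ref{Lem:Block}}\label{App:Block}

Fix $I=(a,b]$. Put $I^+:=(a-50w,b+50w]\cap(1\col n)$ and $N:=|I^+|\le3B$. By the Markov property, any $k$ distinct given indices are all jumps of $\X$ with probability at most $p^k$.

Let $Z_{ij}(J):=\ell_{ij}(J)-\Ex(\ell_{ij}(J)\mid\X)$. Given $\X$, the summands are independent and uniformly sub-exponential. Bernstein's inequality, in the maximal form obtained from Doob's inequality, shows that for every interval $J_0$,
\begin{equation}\label{Eq:Bern}
\Pr\Bigl(\max_{J\subset J_0}|Z_{ij}(J)|\ge x\Bigm|\X\Bigr)\le2\exp\bigl(-c\min\{x^2/|J_0|,\,x\}\bigr),
\end{equation}
where $J$ ranges over intervals. The same bound holds for centered sums of $g_i+g_j$.

\subsection{The event $E$}

We set $E:=E_1\cap E_2\cap E_3\cap E_4$, with the following four events.

\paragraph{Separation.} Let $E_1$ state that the jumps of $\X$ in $I^+$ are more than $20w$ away from each other and from $0$ and $n$. A union bound gives $\Pr(E_1^c)\le C\eta_I$.

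\paragraph{Error runs.} Let $E_2$ state that every error run $(u,v]$ of $\V$ meeting $(a-20w,b+20w]$ satisfies $v-u\le w$ and $0<u<v<n$, and that $\V$ has at most one jump in $u\col v$.

By Lemma~\ref{Lem:Runs}, a longer run occurs with probability at most $\sum_{d>w}(N+d)Cme^{-\kappa d/2}\le p^3$, if $C_1$ is large. For a run of length at most $w$, we use the bound $P(\x')$ in~\eqref{Eq:Pair}, restricted to paths $\x$ compatible with $E_1$.

If $u=0$ or $v=n$, then $I$ is the first or last block. The path $\x$ is constant and determined by $\x'$, and $\x'$ jumps at the other end of the run. All these runs together contribute at most $2wp$.

Otherwise, $\x$ has at most one jump, and we must consider paths $\x'$ with at least two. At each of $u$ and $v$, one of the two paths jumps. The paths $\x'$ that jump at both have total mass at most $p^2$, and each is compatible with at most $w+1$ paths $\x$. The remaining $\x'$ jump at exactly one of $u,v$ and have total mass at most $2wp^2$. Each of them determines $\x$, which must jump at the other point. There are $\OO(Bw)$ intervals, so these runs contribute $\OO(Bw^2p^2)$. As $w^2\le Ch$, we obtain $\Pr(E_1\cap E_2^c)\le C\eta_I$.

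\paragraph{Noise.} Let $E_3$ state that $|Z_{ij}(J)|\le\kappa\sqrt{w|J|}$ for all $i\ne j$ and all intervals $J\subset I^+$ with $|J|\ge w$. By~\eqref{Eq:Bern}, $\Pr(E_3^c)\le2m^2N^2e^{-cw}\le p^3$ for large $C_1$.

\paragraph{Cancellation.} For $\sigma<\tau$ in $I^+$ with $i:=X_\sigma\ne X_\tau=:j$, define
\[
\beta(\sigma,\tau):=\Ex\bigl(\ell_{ij}((\sigma,\tau])\mid\X\bigr)-D_{ij}(\tau-\sigma).
\]
Let $E_4$ state that $|\beta(\sigma,\tau)|>h+\max_{J\subset I^+}|Z_{ij}(J)|$ whenever such $\sigma$ and $\tau$ are both jumps of $\X$. By~\eqref{Eq:Bern}, given $\X$, a pair violates this inequality with probability at most $\psi(\beta(\sigma,\tau))$, where
\[
\psi(x):=2\exp\bigl(-c\min\{(|x|-h)_+^2/N,\ (|x|-h)_+\}\bigr).
\]
The value $\beta(\sigma,\tau)$ is determined by $X_1,\ldots,X_\tau$. Given these variables, $\tau$ is a jump with probability at most $p$. Hence
\[
\Pr(E_4^c)\le p\sum_{\sigma\in I^+}\Ex\Bigl(1_{[\sigma\text{ is a jump}]}\sum_{\tau\in I^+,\,\tau>\sigma,\,X_\tau\ne X_\sigma}\psi(\beta(\sigma,\tau))\Bigr).
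\]
As $\tau$ runs through one segment in state $j$, the value $\beta(\sigma,\tau)$ decreases in steps of $D_{ij}+D_{ji}\ge4\kappa$. The segment thus contributes $\OO(h+\sqrt N)=\OO(h)$ to the inner sum. Given a jump at $\sigma$, the expected number of later segments in $I^+$ is at most $1+Np\le4$. It follows that $\Pr(E_4^c)\le CNp^2h$.

Altogether, $\Pr(E^c)\le C\eta_I$.

\subsection{Correctness on $E$}

In the rest of this appendix, jumps are those of $\X$ unless stated otherwise.

If $\X=i$ on a window $J\subset I^+$ of length $w$, then $\ell_{ij}(J)\ge2\kappa w-\kappa w>0$ for all $j\ne i$, so the window receives label $i$. In particular, $\anc(t)=t$ unless some jump $\tau$ has $|\tau-t|<w$.

Suppose that $z(t-w)=z(t)$. By $E_1$, the index $t$ is not a jump, since otherwise the two windows would be constant with different states. One of the windows is constant, so the common label is $X_t$. If instead $z(t-w)\ne z(t)$, there is a jump within $w$ of $t$, and $\X$ is constant on $(t+w,t+3w]$. In both cases, $u=\anc(t)$ is not a jump and $z(u)=X_u$. Since no jump is near $0$ or $n$, all requested indices lie in $0\col n$.

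A discarded cell contains no jump. For a short cell this follows from $E_1$, because a single jump would make its labels differ. Now let $(u,v]$ have equal labels $i$, first jump $\sigma$ and last jump $\tau$. Then $\sigma<\tau$, $X_\sigma=i$ and $j:=X_\tau\ne i$. Moreover,
\[
\ell_{ij}((u,v])-D_{ij}(v-u)=\beta(\sigma,\tau)+Z_{ij}((u,v]),
\]
which exceeds $h$ in absolute value by $E_4$. Such a cell is therefore split. Consequently, step~(2) is called exactly once for each jump in the root cell, with the correct states, and is called nowhere else.

By $E_1$ and $E_2$, in each error run near $I$, one of $\X$ and $\V$ jumps at the left end, the other jumps at the right end, and there are no further jumps. Near $I$, the path $\V$ thus arises from $\X$ by moving each jump $\tau$ to a point $\tau^*$ with $|\tau^*-\tau|\le w$.

Let $\tau$ lie in the root cell. Moving $\tau^*$ to any $t$ with $|t-\tau|\le9w$ changes $\log\Lambda(\V)$ by $W(t)-W(\tau^*)$. The refinement interval lies in this range and contains $\tau^*$. By the optimality of $\V$ and our rule for ties, refinement returns $\tau^*$. The root cell contains all jumps in $(a-w)\col(b+w)$, so $\hat\x_I=\V_I$.

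\subsection{Cost on $E$}

There are at most $4^k$ cells at depth $k$, each of length at most $N_k:=N(3/4)^k$. Splits occur only at depths $k\le C\lambda$ with $N_k>8w$. We count the split cells according to their number of jumps.

A cell without jumps is split only if some $|Z_{ij}|$ exceeds $h$ on it. Every subinterval of $I^+$ of length at most $N_k$ lies in one of $\OO((4/3)^k)$ fixed intervals of length at most $3N_k$. By~\eqref{Eq:Bern}, the expected number of these splits on $E$ is at most
\[
C\sum_{k\le C\lambda}(16/3)^km^2\Bigl(e^{-c(4/3)^kh^2/B}+e^{-ch}\Bigr)=\OO(1).
\]
Here we used $h^2/B=C_2^2\log m$ with $C_2$ large, together with $h\ge\lambda^2$ and $m\le e^\lambda$.

Next, consider a split cell with exactly one jump $\tau$. If $\tau\in u'\col v'$, then~\eqref{Eq:Interp} and $E_3$ give
\[
|\hat\tau-\tau|=\frac{|Z_{ij}((u',v'])|}{D_{ij}+D_{ji}}\le\frac{\sqrt{w(v'-u')}}4 .
\]
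Interpolation therefore retains $\tau$ and ends with $u'\le\tau\le u'+w$. The candidates $u'-w$ and $u'+2w$ are their own anchors, so the child containing $\tau$ is short. Each jump causes at most one such split, and their expected number is at most $Np$.

Finally, two jumps at distance $d$ lie together in at most $1+\log_{4/3}(N/d)$ cells. The expected number of cells with several jumps is thus at most
\[
Np^2\sum_{d\le N}\bigl(1+\log_{4/3}(N/d)\bigr)=\OO(N^2p^2)=\OO(Bp).
\]
Each cell costs $\OO(m)$, and interpolation is used only in cells with jumps. Apart from refinement, the expected cost on $E$ is $\OO(m+Bp\log\lambda)$.

Consider now the refinement for a jump $\tau$. Let $\tilde W(t)$ and $\tilde\Gamma(t)$ denote $W(t)-W(\tau)$ and $\Gamma(t)-\Gamma(\tau)$, centered given $\X$. Put
\[
\Xi:=\max_{|t-\tau|\le9w}\bigl(|\tilde W(t)|+|\tilde\Gamma(t)|-\kappa|t-\tau|/4\bigr)\ \ge0.
\]
By~\eqref{Eq:Bern}, $\Pr(\Xi>x\mid\X)\le\sum_{d\ge1}Ce^{-c(x+d)}$, so $\Ex(\Xi\mid\X)\le C$. On $E_1$, the conditional mean of $W(t)-W(\tau)$ is at most $-(2\kappa-2p)|t-\tau|\le-\kappa|t-\tau|$ in this range.

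In any one round, there is a $d\ge1$ such that all listed intervals $x\col y$ have $d/2\le y-x\le d$. If one of them contains $\tau$, then $W^*\ge W(\tau)-Cd-2\Xi$. If none does, the deletion rule gives $W^*\ge W(\tau)$. On the other hand, every listed interval satisfies
\[
W(x)+\Gamma(y)-\Gamma(x)\le W(\tau)-\kappa|x-\tau|/2+Cd+2\Xi .
\]
An interval can thus survive only if $|x-\tau|\le C(d+\Xi)$, and at most $C(1+\Xi)$ intervals do. There are $\OO(\log w)=\OO(\log\lambda)$ rounds, and at most $Np$ jumps in expectation. Refinement therefore contributes $\OO(Bp\log\lambda)$ to $\Ex(T1_E)$. \qed

\section{Proof of Theorem~\ref{Thm:Dense}}

Divide $1\col n$ into consecutive \emph{pieces} of length $d:=\lfloor\lambda/(8K)\rfloor$ and a shorter remainder. Call a piece $J$ \emph{$i$-calm} if $\sum_{t\in J}g_i(Y_t)\le\lambda/4$ and $\ell_{ij}(J)\ge\kappa d$ for all $j\ne i$. Fix a constant integer $r$ with $r\kappa d/2>4\lambda$. A piece is \emph{settled} if it and its $r$ neighbors on each side lie in $2\col(n-1)$ and are $i$-calm for a common $i$.

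We claim that every Viterbi path equals $i$ on a settled piece. The score of $\x$ on $J$ is $\sum_{t\in J}\log(p_{x_{t-1}x_t}f_{x_t}(Y_t))$. Call $\x$ \emph{flat} on $J$ if it equals $i$ on $J$ and at the preceding index. On an $i$-calm piece, the flat score is at least $-\lambda/4-2pd$. A score involving a jump is at most $-\lambda$. Staying in a state $j\ne i$ loses at least $(\kappa-2p)d$ against the flat score. Every path that is not flat therefore loses at least $\kappa d/2$.

Suppose that $\x$ is not flat on a settled piece. Among the $2r+1$ pieces concerned, take the maximal stretch of consecutive non-flat pieces containing the central one, and overwrite $\x$ by $i$ there. If flat pieces border the stretch on both sides, $\Lambda$ increases. Otherwise, the stretch has more than $r$ pieces. Its two border transitions cost at most $2\log(1/(\gamma p))\le4\lambda$, so $\Lambda$ increases again. This proves the claim.

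We find the settled pieces in time $\OO(n/d)$, and run Viterbi's recursion over the paths that are constant on each of them. A settled piece requires one step, as does each index outside the settled pieces. The result is a Viterbi path.

If $\X=i$ on a piece, Chernoff's bound shows that it fails to be $i$-calm with probability at most $2^de^{-\lambda/(4K)}+me^{-\kappa d/2}\le Ce^{-cd}$. The expected number of steps is hence $\OO(n/d+d+n(pd+e^{-cd}))=\OO(n/\lambda)$. \qed

\section{Proof of Theorem~\ref{Thm:Lower}}

An interval $I=(a,b]$ is \emph{opened} if a probe $t$ satisfies $a<t<b$. The \emph{outside view} of $I$ consists of the decoder's random seed, the observations outside $I$, and the multiset of observations in $I$. It determines whether $I$ is opened. It also determines the first probe inside $I$ if there is one, and the output if there is none.

\begin{Lemma}\label{Lem:Shuffle}
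Consider the multiset of $N$ independent draws from $f_1$, and the multiset in which $d$ of these are drawn from $f_2$ instead. The total variation distance between their laws is at most $(e^{\chi d^2/N}-1)^{1/2}$.
\end{Lemma}

\begin{proof}
List each multiset in random order. The likelihood ratio is the average of $\prod_{t\in S}(f_2/f_1)(Y_t)$ over all $d$-subsets $S$ of $1\col N$. With $S'$ an independent uniform $d$-subset, its second moment is
\[
\Ex(1+\chi)^{|S\cap S'|}\le\sum_{k=0}^d\binom dk\chi^k(d/N)^k\le e^{\chi d^2/N}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Part (i)]
Put $N_k:=2^{4^k}$, and let $k_1$ be maximal with $N_{k_1}\le1/(2p)$. Then $k_1\ge c\log\lambda$. Take $\lfloor n/N_{k_1}\rfloor$ consecutive \emph{top intervals} of length $N_{k_1}$, starting at index $1$. For each $k\le k_1$, subdivide them into \emph{level-$k$ intervals} of length $N_k$.

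For odd $\tau$ in a top interval, let $S_\tau$ be the event that, on this top interval, $\X$ equals $1$ up to $\tau$ and $2$ afterwards. Then $\gamma^2p/2\le\Pr(S_\tau)\le p$, and so $\sum_\tau\Pr(S_\tau)\ge\gamma^2s/8$.

Let $\epsilon>0$ be a small constant and $k_0$ a large one. Fix a level-$k$ interval $I=(a,b]$ with $k\ge k_0$, and write $N=N_k$. Let $T_I$ be the first probe inside $I$, or $a+\#\{t\in I:\hat x_t=1\}$ if there is none. This is a function of the outside view. We claim that
\begin{equation}\label{Eq:Near}
\sum_{\tau\in I\text{ odd}}\Pr\bigl(|T_I-\tau|\le N^{1/4}\mid S_\tau\bigr)\le3\epsilon N.
\end{equation}
Fix a power of two $r\ge1/\epsilon$, and put $\Delta:=4N^{1/4}$. For large $k_0$, the number $r\Delta$ divides $N$ and is at most $\epsilon N$. Partition the odd points of $I$ into progressions of $r$ points with step $\Delta$. Those starting before $a+\epsilon N$ contain at most $2\epsilon N$ points.

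Consider any other progression. Given $S_\tau$, the data outside $I$ are independent of those inside, and their law does not depend on $\tau\in I$. For two points $\tau<\tau'$ of the progression, apply Lemma~\ref{Lem:Shuffle} to the observations in $(a,\tau']$. The laws of the outside view under $S_\tau$ and $S_{\tau'}$ are within distance $(e^{\chi r^2\Delta^2/(\epsilon N)}-1)^{1/2}\le1/r$, for large $k_0$. The $r$ events $\{|T_I-\tau|\le N^{1/4}\}$ are disjoint, so the progression contributes at most $2$. There are $N/(2r)$ progressions, which proves~\eqref{Eq:Near}.

At level $k$, we now remove two kinds of points $\tau$ for which $S_\tau$ occurs. Those with $|T_I-\tau|\le N^{1/4}$ number at most $3\epsilon s$ in expectation, by~\eqref{Eq:Near}. The second kind have $|T_I-\tau|>N^{1/4}$ with $I$ unopened. Then $\hat\x$ differs from $\X$ at more than $N^{1/4}$ indices of $I$. On success, Lemma~\ref{Lem:Runs} bounds the expected number of such points by $CsN^{-1/4}$. The contribution from failure is at most $\sqrt{2\delta}\,s$, because the number of jumps has second moment at most $s+s^2\le2s^2$.

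For small $\epsilon,\delta_0$ and large $k_0$, at least $\gamma^2s/16$ points remain in expectation. Each has a probe $t$ in its top interval with $N_{k-1}<|t-\tau|<N_k$. At most one event $S_\tau$ occurs in each top interval, so distinct pairs $(\tau,k)$ give distinct probes. Summing over $k_0\le k\le k_1$ gives $Q\ge cs\log\lambda$.
\end{proof}

For the other two parts, take $R:=\lfloor n/N\rfloor$ consecutive intervals $I$ of a length $N$ to be chosen. Let $C_I$ be the event that $\X=1$ on $I$. Let $F_I$ be the event that $I$ is not opened and $\hat\x=1$ on $I$. The outside view determines $F_I$.

\begin{Lemma}\label{Lem:Quiet}
There is a constant $c_0\in(0,1/2]$ such that $Np\le c_0$, $Q\le c_0n/N$ and $\delta\le\gamma/8$ imply
\[
\sum_I\Pr(C_I\cap F_I\cap\{\text{success}\})\ge\gamma R/4.
\]
\end{Lemma}

\begin{proof}
We have $\Pr(C_I)\ge\gamma(1-Np)\ge\gamma/2$. On $C_I$ and success, $F_I$ fails only if $I$ is opened or meets an error run. By Lemma~\ref{Lem:Runs}, the sum is at least $R(\gamma/2-\delta)-Q-Cs$. Both $Q$ and $s$ are at most $c_0n/N\le2c_0R$.
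\end{proof}

Put $\theta:=2\log(1/(\gamma p))+1$. Let $Np\le1/2$, and let $J$ be a subinterval of $I$ containing neither its first nor its last index. Then
\begin{equation}\label{Eq:Bump}
F_I\cap\{\ell_{21}(J)>\theta\}\subset\{\text{failure}\}.
\end{equation}
Indeed, changing $\hat\x$ to $2$ on $J$ multiplies $\Lambda$ by at least $e^{\ell_{21}(J)}(\gamma p)^2(1-p)^N>1$, and a path with $\Lambda=0$ is never optimal.

\begin{proof}[Proof of Part (ii)]
Let $\epsilon:=\gamma/16$. For large constant integers $A$ and $A'$, put
\[
L:=\bigl\lceil A\max\{\lambda,\ \delta/(np^2)\}\bigr\rceil,\qquad N:=A'L^2.
\]
It suffices to show $Q\ge cn/N$. If $Np>c_0$, this follows from Part~(i). Suppose then that $Np\le c_0$ and, for a contradiction, that $Q\le c_0n/N$.

Each $I$ has between $NL/2$ and $NL$ subintervals $J$ as in~\eqref{Eq:Bump} with $L\le|J|<2L$. Let $C_{I,J}$ be the event that $\X=2$ on $J$ and $\X=1$ on $I\setminus J$. Then $\gamma^3p^2/2\le\Pr(C_{I,J})\le p^2$.

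Under $C_I$ and under $C_{I,J}$, the chain is in state $1$ at both ends of $I$. The outside data therefore have the same law, and they are independent of the inside data. For large $A'$, Lemma~\ref{Lem:Shuffle} gives $\Pr(F_I\mid C_{I,J})\ge\Pr(F_I\mid C_I)-\epsilon$. For large $A$, Chebyshev's inequality gives $\Pr(\ell_{21}(J)>\theta\mid C_{I,J})\ge1-\epsilon$. By~\eqref{Eq:Bump},
\[
\Pr(\text{failure}\mid C_{I,J})\ge\bigl(\Pr(C_I\cap F_I)-2\epsilon\bigr)_+ .
\]
Let $H:=\sum_{I,J}1_{C_{I,J}}$ and $\nu:=np^2L\ge A\delta$. Summing and using Lemma~\ref{Lem:Quiet}, we obtain $\Ex(H1_{\text{failure}})\ge c_1\nu$, where $c_1$ depends only on $\gamma$.

Two different events $C_{I,J}$ are either disjoint or prescribe four distinct jumps. Hence $\Ex H^2\le\nu+\nu^2$. By the Cauchy--Schwarz inequality,
\[
\delta\ge\frac{c_1^2\nu}{1+\nu}\ge\frac{c_1^2}2\min\{A\delta,1\}.
\]
This is impossible if $A>2/c_1^2$ and $\delta_0<c_1^2/2$.
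\end{proof}

\begin{proof}[Proof of Part (iii)]
We show that the unseen order within an unopened interval can make the output suboptimal.

Let $\rho:=f_2/f_1$. Consider a \emph{row} of $A$ independent draws from $f_1$, and let $\bar\rho$ be the average of $\rho$ over the row. \emph{Weighted selection} picks an entry with probability proportional to $\rho$. Let $\xi$ be the value of $\log\rho$ at this entry. Then $\zeta:=\xi-\log\bar\rho$ is the log-density of weighted selection relative to uniform selection. Both variables are integrable.

As $A\to\infty$, the strong law of large numbers gives $\log\bar\rho\to0$ and $\Ex(\zeta\mid\text{row})\to D_{21}$. The first convergence also holds in mean, because $\log\bar\rho$ lies between the row averages of $\log\rho$ and of $\rho$, which are uniformly integrable. Since $\Ex(\zeta\mid\text{row})\ge0$, Fatou's lemma gives $\liminf\Ex\zeta\ge D_{21}>0$. We may thus fix $A\ge3$ with $\Ex\xi>0$ and $\Ex\zeta\le(1+\varepsilon/10)\Ex\xi$.

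Take $L:=\lceil(2+\varepsilon/10)\lambda/\Ex\xi\rceil$ independent rows. Under weighted selection, the event
\[
\sum_{k=1}^L\xi_k>\theta,\qquad \sum_{k=1}^L\zeta_k\le(2+\varepsilon/2)\lambda
\]
has probability tending to one as $p\to0$. Call a family of unordered rows \emph{typical} if the conditional probability of this event is at least $1/2$. The rows are typical with probability tending to one. Given typical rows, a change of measure shows that uniform selection yields a sum of $\log\rho$ above $\theta$ with probability at least $p^{2+\varepsilon/2}/2$.

Now set $N:=AL=\OO(\lambda)$, and suppose that $Q\le c_0n/N$. Arrange each interval $I$ as $A$ consecutive columns of length $L$, and let $J$ be the second column. Given $C_I$ and the unordered rows, the observations in $J$ are independent uniform selections from the rows.

Let $U\le R$ count the intervals with typical rows for which $C_I\cap F_I$ occurs. For small $p$, Lemma~\ref{Lem:Quiet} gives $\Ex(U1_{\text{success}})\ge\gamma R/5$. Consequently,
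\begin{equation}\label{Eq:Many}
\Pr(\text{success},\ U\ge\gamma R/10)\ge\gamma/10.
\end{equation}

Condition on the seed, on $\X$, on the unordered rows of the intervals for which $C_I$ occurs, and on all other observations. The orders within these rows are independent and uniform. Run the decoder, revealing the orders in an interval only when it is opened. At termination, $U$ and $\hat\x$ are determined, and the unrevealed orders remain independent and uniform. By~\eqref{Eq:Bump}, the left side of~\eqref{Eq:Many} is at most $\exp(-\gamma Rp^{2+\varepsilon/2}/20)$. This tends to zero, because $Rp^{2+\varepsilon/2}\ge c_\varepsilon p^{-\varepsilon/2}/\lambda$. The contradiction shows that $Q>c_0n/N\ge c_\varepsilon n/\lambda$.
\end{proof}

\end{document}
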